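# The Limits of Symmetry Breaking for Clustering in Software as a Service Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van der Gaast, Rietveld, Gabor and Zhang model clustering in Software as a Service (SaaS) networks by an Integer Program with lexicographic symmetry breaking. We determine how much the best symmetry breaking rule can do for this program. Suppose that there are $m$ organizations and between $m$ and $2m$ clusters, that at most $b$ organizations fit in a cluster, and that each application has at most $m^{1/\rho}$ requesters. For fixed $b\ge2$, $\rho>1$ and $0<\beta<1$, certifying a fraction $\beta$ of the optimum takes $m^{(\varphi(b\beta)/b+o(1))m}$ branch-and-bound leaves in the worst case under the best rule. Here $\varphi$ interpolates $\max\{0,t/\rho-1\}$ linearly between integers. The trees may branch arbitrarily on the allocation and on single installation variables, but use no cuts involving installation variables. For $\beta>1/b$, the lexicographic rule is worse by a factor $m^{\Omega(m)}$. Finally, if $\rho>b$ and $2m$ clusters are available, fixing variables to zero suffices to raise the LP bound on the installation costs asymptotically to the set partitioning bound. This fails for every rule if $\rho<b$.

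*Keywords:* Symmetry breaking, Integer programming, Branch-and-bound, Software as a Service

## 1. Introduction

A SaaS provider saves money by placing organizations that request the same applications on the same cluster. Van der Gaast et al. (2011) introduced the resulting *SaaS Clustering Problem* (SaaSCP) and gave an Integer Program (IP) for it. Because the clusters are interchangeable, they added constraints that order them lexicographically. This helped, but on instances with 60 organizations the gap after two hours was still about 12% to 16%.

The lexicographic order is only one way to choose among the renumberings of an allocation. We ask how far the IP can be improved by the best choice, even one tailored to the instance. The answer depends on the number $b$ of organizations that fit in a cluster, which we keep fixed, and on the largest number $\Delta=m^{1/\rho}$ of organizations that request one application. In a model of branch-and-bound without cuts on the installation variables, we obtain three results.

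- We find the exact exponent of the worst-case tree size under the best rule (Theorem 1). As the desired gap tends to zero, the number of leaves behaves like $\max\{1,\Delta/m^{1/b}\}^{m}$.
- The lexicographic rule has a strictly larger exponent whenever a fixed fraction above $1/b$ of the optimum is to be certified (Theorem 2).
- For $\rho>b$ and $2m$ clusters, a randomized polynomial time rule that only deletes variables nearly attains the set partitioning bound on the installation costs (Theorem 3). There are instances on which it leaves a vanishing gap at the root, while the lexicographic rule needs $m^{\Omega(m)}$ leaves.

Section 2 states the problem and reviews related work. Section 3 defines the search trees and proves the lower bounds. Section 4 constructs the matching rules, and Section 5 lists open questions.

## 2. Problem and Related Work

We are given a set $I$ of $m$ organizations, a set $J$ of $n$ clusters and a set $K$ of applications. Organization $i$ requests the applications $K_i\subseteq K$ and has total demand $D_i>0$. A cluster can be opened with capacity $q_l$ at cost $e_l$, for $l\in L$. Application $k$ costs $c_k$ on every cluster where it is installed. All costs are nonnegative integers. Each organization must be placed on one cluster that has all its applications, and capacities must be respected. The minimum total cost is denoted by $\mathrm{OPT}$.

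A set of organizations is *feasible* if its demand does not exceed the largest capacity. Single organizations are assumed to be feasible. For $A\subseteq K$ and $S\subseteq I$ we write
$$c(A)=\sum_{k\in A}c_k,\qquad K(S)=\bigcup_{i\in S}K_i,\qquad f(S)=c(K(S)).$$
In a *$(b,\Delta)$-instance*, every feasible set has at most $b$ members and every application is requested by at most $\Delta$ organizations.

### 2.1. Related Work

The constraints of van der Gaast et al. (2011) follow Sherali and Smith (2001) and Jans (2009). Kaibel and Pfetsch (2008) describe the convex hull of the lexicographically sorted assignments, and Kaibel et al. (2011) use this order to fix variables during the search. Theorem 2 allows both strengthenings.

Symmetry breaking is known to be able to improve relaxations. The representatives formulation of Campêlo et al. (2008) ties the name of a class to one of its members. Our constructions tie it to several members at once. Akçay et al. (2026) compare relaxations with symmetry breaking for quadratic bin packing. Closest in spirit is the work of Verdugo et al. (2020) on makespan scheduling. They show that lexicographic constraints let a constant number of Sherali–Adams rounds reach a gap of $1+\varepsilon$. These papers analyze particular rules, whereas Theorem 1 optimizes over all rules.

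Lower bounds for trees with general disjunctions were proved by Dadush and Tiwari (2020), Dey et al. (2023) and Gläser and Pfetsch (2024). Their model is incomparable with ours. They allow disjunctions on all variables, while we allow an arbitrary choice of representatives. Averaging the integer points in a leaf is a familiar device in this area.

We borrow three further ideas. The hard instance is the polynomial design of Nisan and Wigderson (1994). Isolating a small set by sampling is the random separation method of Cai et al. (2006), and restricting labels to random lists resembles palette sparsification (Assadi et al., 2019). The prices and level sets in Section 4 are standard tools for submodular functions (Lovász, 1983).

## 3. Integer Programming Formulation and Lower Bounds

### 3.1. On the Integer Program and Its Search Trees

The IP of van der Gaast et al. (2011) has binary variables $x_{ij}$ for assignments, $v_{jl}$ for capacities and $z_{kj}$ for installations:

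$$\min\ \sum_{j,l}e_lv_{jl}+\sum_{k,j}c_kz_{kj}\tag{1}$$
$$\sum_jx_{ij}=1\qquad i\in I\tag{2}$$
$$\sum_iD_ix_{ij}\le\sum_lq_lv_{jl},\qquad \sum_lv_{jl}\le1\qquad j\in J\tag{3}$$
$$x_{ij}\le z_{kj}\qquad i\in I,\ k\in K_i,\ j\in J.\tag{4}$$

An *allocation* is a binary vector $(x,v)$ satisfying (2) and (3). We denote by $z(x)$ the smallest binary vector satisfying (4).

A *rule* is a set $R$ of allocations such that every allocation can be turned into a member of $R$ by renumbering the clusters. It may depend on the instance in any way. The *lexicographic rule* fixes an order of the organizations and numbers the nonempty clusters $1,2,\dots$ in the order of their first members.

A *search tree* is a binary tree in which every internal node does one of the following:

- it divides the binary vectors $(x,v)$ into two arbitrary complementary classes;
- it branches on $z_{kj}=0$ or $z_{kj}=1$, for one pair $(k,j)$.

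Every allocation, completed by $z(x)$, reaches exactly one leaf. Let $R_u$ be the set of members of $R$ that reach leaf $u$. The *bound* of $u$ is the minimum of (1) subject to
$$(x,v)\in\operatorname{conv}R_u,\qquad 0\le z\le1,$$
constraints (4), and the values of $z$ fixed on the path to $u$. The bound is $+\infty$ if $R_u$ is empty. The tree *certifies* $B$ if every leaf has bound at least $B$.

This model covers LP-based branch-and-bound with any symmetry breaking constraints, disjunctions and locally valid cuts in $(x,v)$, together with ordinary branching on $z$. Indeed, the LP at a leaf of such a procedure is a relaxation of the program above. Cuts involving $z$ are excluded, since they can strengthen (4) regardless of symmetry. We count leaves only, and not the effort needed to describe $R$.

Fix an integer $b\ge2$ and reals $\rho>1$ and $\beta\in(0,1)$. Let $\varphi:[0,b]\to\mathbb R$ be linear between consecutive integers, with
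$$\varphi(t)=\max\{0,\,t/\rho-1\}\qquad t=0,1,\dots,b.$$
This function is convex and nondecreasing, has slope at most 1, and satisfies $\varphi(0)=0$. In the next two theorems $\Delta=m^{1/\rho}$, $m\le n\le2m$, and $m$ tends to infinity through the multiples of $b$.

**Theorem 1.** *Let $N$ be the least number such that every $(b,\Delta)$-instance with $m$ organizations and $n$ clusters has a rule and a search tree with at most $N$ leaves certifying $\beta\cdot\mathrm{OPT}$. Then*
$$N=m^{(\varphi(b\beta)/b+o(1))m}.$$

The coefficient $\varphi(b\beta)/b$ is zero exactly when $\beta\le\lfloor\rho\rfloor/b$. It equals $\beta/\rho-1/b$ when $\beta\ge\lceil\rho\rceil/b$.

**Theorem 2.** *Let $\beta>1/b$. There are $(b,\Delta)$-instances on which, for every order of the organizations, every search tree certifying $\beta\cdot\mathrm{OPT}$ with the lexicographic rule has at least*
$$m^{((\beta-1/b)/\rho-o(1))m}$$
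*leaves.*

We have $(t-1)/\rho=\varphi(t)$ at $t=1$, and $(t-1)/\rho>\varphi(t)$ at $t=2,\dots,b$. Hence the exponent in Theorem 2 strictly exceeds that in Theorem 1.

### 3.2. Lower Bounds

Both lower bounds use the following *design instance*. By Bertrand's postulate there is a prime $p$ with $2m/\Delta\le p\le4m/\Delta$. Note that $p\to\infty$. Fix an integer $d$ with $d(1-1/\rho)\ge1$, so that $p^d\ge m$.

Choose $\lceil m/p\rceil$ distinct polynomials over $\mathbb F_p$ of degree at most $d$ with constant term zero. Add every constant to each of them, and keep $m$ of the resulting polynomials. These are the organizations. The applications are the $p^2$ points of $\mathbb F_p^2$, and each organization requests the $p$ points of its graph. Installation costs are 1 and $D_i=p$. There is a single capacity $bp$, with opening cost 0.

For large $m$, an application has at most $\lceil m/p\rceil\le\Delta$ requesters, so this is a $(b,\Delta)$-instance. Two organizations share at most $d$ applications. Therefore
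$$f(S)\ge|S|(p-bd)\ \text{ for feasible }S,\qquad m(p-bd)\le\mathrm{OPT}\le mp.\tag{5}$$

Let $R$ be any rule. For each partition of $I$ into sets of size $b$, *mark* one member of $R$ that induces it. We say that an allocation *uses* the pair $(i,j)$ if $x_{ij}=1$.

Fix $0<\varepsilon<\beta/3$ and put
$$\gamma=\beta-3\varepsilon,\qquad h=\frac{8bm}{\varepsilon\Delta}.$$
Below, $C$ denotes constants that depend only on $b,\rho,\beta,\varepsilon$. We first show that a leaf has a high bound only if its allocations concentrate on few pairs.

**Lemma 1.** *Let $m$ be large, and let $u$ be a leaf with bound at least $\beta\cdot\mathrm{OPT}$. Let $M\neq\emptyset$ be the set of marked allocations that reach $u$. Then there is a set $H\subseteq I\times J$ such that*

*(a) every organization and every cluster occurs in at most $h$ pairs of $H$;*

*(b) at least $\varepsilon|M|$ members of $M$ use at least $\gamma m$ pairs of $H$.*

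*Proof.* Let $(\bar x,\bar v)$ be the average of $M$. Put $\tau=\varepsilon/(2p)$ and $H=\{(i,j):\bar x_{ij}>\tau\}$. The rows of $\bar x$ sum to 1 and its columns sum to at most $b$. Since $b/\tau\le h$, part (a) follows.

Let $Z_j$ be the set of applications $k$ for which the path to $u$ fixes $z_{kj}=1$. Define $\bar z_{kj}=1$ for $k\in Z_j$. Otherwise put
$$\bar z_{kj}=\max\{\bar x_{ij}:k\in K_i\},\tag{6}$$
where an empty maximum is 0. If the path fixes $z_{kj}=0$, then no member of $M$ places a requester of $k$ on $j$, so $\bar z_{kj}=0$. Thus $(\bar x,\bar v,\bar z)$ is feasible at $u$.

Next we show that, for each $j$, equation (6) fails for at most $b^2d$ applications. Let $A_j=\{i:\bar x_{ij}=1\}$. Equation (6) can fail only for $k\in Z_j\setminus K(A_j)$. Take a member of $M$, and let $S$ be the set it places on $j$. Then $Z_j\subseteq K(S)$. For each $i\in S\setminus A_j$, another member of $M$ places on $j$ a set $S'$ that does not contain $i$. Since also $Z_j\subseteq K(S')$, we get $|Z_j\cap K_i|\le bd$. Summing over $i\in S\setminus A_j$ gives $|Z_j\setminus K(A_j)|\le b^2d$.

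Whenever (6) holds,
$$\bar z_{kj}\le\tau+\sum_{i:\ k\in K_i,\ (i,j)\in H}\bar x_{ij}.$$
We sum over $k$ and $j$ and use (5):
$$\beta m(p-bd)\le\sum_{k,j}\bar z_{kj}\le nb^2d+np^2\tau+p\sum_{(i,j)\in H}\bar x_{ij}.$$
Here $np^2\tau\le\varepsilon mp$ and $p\to\infty$. So, for large $m$, the last sum is at least $(\beta-2\varepsilon)m=(\gamma+\varepsilon)m$.

This sum is the average number of pairs of $H$ used by a member of $M$. If a fraction $\theta$ of $M$ uses at least $\gamma m$ such pairs, the average is at most $\theta m+\gamma m$. Hence $\theta\ge\varepsilon$. □

*Proof of the lower bound in Theorem 1.* Consider a tree that certifies $\beta\cdot\mathrm{OPT}$, a leaf reached by a marked allocation, and the set $H$ of Lemma 1. For an ordered $b$-tuple $S$ of distinct organizations, let
$$t(S)=\max_j|\{i\in S:(i,j)\in H\}|.$$
By choosing the cluster $j$, the $t$ positions and then the entries, we see that the number of tuples with $t(S)=t$ is at most
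$$\min\{m^b,\ n2^bh^tm^{b-t}\}\le Cm^{b-\varphi(t)}.\tag{7}$$

Cut each of the $m!$ orderings of $I$ into consecutive tuples $S_1,\dots,S_{m/b}$. Every partition into $b$-sets arises equally often. If the marked allocation of the partition uses at least $\gamma m$ pairs of $H$, then $\sum_at(S_a)\ge\gamma m$. As $\varphi$ is convex and nondecreasing, this implies
$$\sum_a\varphi(t(S_a))\ge\frac mb\,\varphi(b\gamma).$$
There are at most $(b+1)^{m/b}$ possible vectors $(t(S_a))_a$. By (7), at most $C^mm^{m-(m/b)\varphi(b\gamma)}$ orderings are of this kind.

Since $m!\ge(m/e)^m$, Lemma 1(b) shows that the leaf receives at most a fraction
$$\varepsilon^{-1}C^mm^{-(m/b)\varphi(b\gamma)}$$
of the marked allocations. Every marked allocation reaches a leaf, so there are at least $m^{(\varphi(b\gamma)/b-o(1))m}$ leaves. The result follows because $\varepsilon$ is arbitrary and $\varphi$ is continuous. □

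*Proof of Theorem 2.* Take $\varepsilon$ so small that $\gamma>1/b$. For a leaf and its set $H$, we count the marked allocations that use at least $\gamma m$ pairs of $H$.

There are at most $2^m$ choices for the set of first members of the $m/b$ clusters. Under the lexicographic rule, this set determines their cluster numbers. Of the other $m-m/b$ organizations, at least $(\gamma-1/b)m$ use a pair of $H$, and there are at most $2^m$ choices for which ones do. Each of these has at most $h$ possible clusters, and each remaining organization has at most $m$. Since $h\le m$ for large $m$, the count is at most
$$4^m\,m^{m-m/b}\,(h/m)^{(\gamma-1/b)m}.$$
The total number of marked allocations is
$$\frac{m!}{(b!)^{m/b}(m/b)!}\ge C^{-m}m^{m-m/b}.$$
By Lemma 1(b), a leaf receives at most a fraction $\varepsilon^{-1}C^m\Delta^{-(\gamma-1/b)m}$ of them. We conclude as before. □

## 4. Symmetry Breaking by Random Samples

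The relaxation of (4) is weak because many requesters of an application can share a small fraction of one installation. We counter this by attaching to each cluster a sparse random set of organizations, in which little sharing is possible. Throughout this section we consider an arbitrary $(b,\Delta)$-instance.

### 4.1. Terminology

Let $0<\delta<1$ and $\eta=8b\delta\Delta$, and assume that $b\eta<1$.

- A *sample* $G\subseteq I$ contains each organization independently with probability $\delta$.
- A set $S$ with $1\le|S|\le b$ is *isolated* in $G$ if $S\subseteq G$ and
$$c\big(K_i\cap K(G\setminus S)\big)\le\eta\,c(K_i)\qquad\text{for all }i\in S.$$
- The *list* $\Lambda(G)$ is the union of the feasible sets isolated in $G$.
- The *price* $w_i^G$ is the total cost of the applications whose first requester in $G$ is $i$, for a fixed order of $I$. It is 0 for $i\notin G$.

If $S$ is isolated in $G$ and $P\subseteq S$, then
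$$c\big(K(P)\setminus K(G\setminus S)\big)\ge f(P)-\eta\sum_{i\in P}c(K_i)\ge(1-b\eta)f(P).\tag{8}$$
Taking $P=S$ gives
$$\sum_{i\in S}w_i^G\ge(1-b\eta)f(S).\tag{9}$$
Each application contributes to at most one price. Hence every nonnegative solution of (4) satisfies
$$\sum_iw_i^Gx_{ij}\le\sum_kc_kz_{kj}\qquad j\in J.\tag{10}$$

**Lemma 2.** *Let $S_1,\dots,S_s$ be disjoint nonempty sets of at most $b$ organizations each. The probability that at least one of them is isolated in a sample is at least $\frac78\big(1-(1-\delta^b)^s\big)$.*

*Proof.* With probability at least $1-(1-\delta^b)^s$, the sample $G$ contains one of the sets. Condition on $S_a$ being the first one that it contains. Every organization outside $S_a$ then belongs to $G$ with probability at most $\delta$. Indeed, for a member of an earlier set $S'$ this probability is $\delta(1-\delta^{|S'|-1})/(1-\delta^{|S'|})$, and for all others it is $\delta$.

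Thus, for $i\in S_a$, the conditional expectation of $c(K_i\cap K(G\setminus S_a))$ is at most $\delta\Delta\,c(K_i)$. By Markov's inequality, $i$ violates the isolation condition with probability at most $1/(8b)$. A union bound over $i\in S_a$ completes the proof. □

### 4.2. Basic Construction

*Proof of the upper bound in Theorem 1.* Put $\delta=1/(\Delta\ln m)$, so that $b\eta=o(1)$. In this proof let $\gamma=\beta/(1-b\eta)=\beta+o(1)$, which is below 1 for large $m$. The construction has four steps.

**1. Pools.** For $t=1,\dots,b$, draw
$$N_t=\lceil2(b+1)\delta^{-t}\ln m\rceil=m^{t/\rho+o(1)}$$
samples. By the proof of Lemma 2 with $s=1$, a given $t$-set is isolated in a given sample with probability at least $\frac78\delta^t$. Since $m^t\exp(-\frac78\delta^tN_t)<1$, we can fix a pool $\mathcal G_t$ of $N_t$ samples such that every $t$-set is isolated in one of them.

**2. Plans.** A *plan* consists of a multiset of $r_t$ members of $\mathcal G_t$ for each $t$, subject to
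$$r=\sum_tr_t\le m,\qquad\sum_tr_t\varphi(t)\le\frac mb\varphi(b\gamma)+b.\tag{11}$$
For given $r_t$, the number of multisets is at most
$$\frac{(N_t+m)^{r_t}}{r_t!}\le e^m(1+N_t/m)^{r_t}=e^m\,m^{r_t(\varphi(t)+o(1))}.$$
There are at most $(m+1)^b$ vectors $(r_t)_t$. Hence there are at most $m^{(\varphi(b\beta)/b+o(1))m}$ plans.

Write the samples of each plan in a fixed order $G_1,\dots,G_r$. The *inequality of the plan* is
$$\sum_{j,l}e_lv_{jl}+\sum_{j=1}^r\sum_iw_i^{G_j}x_{ij}\ge\beta\cdot\mathrm{OPT}.\tag{12}$$

**3. The rule.** Let $R$ be the set of allocations that satisfy the inequality of some plan. To see that $R$ is a rule, take any allocation and let $S_1,S_2,\dots$ be its nonempty clusters.

We assign an integer $t_a$ to each $S_a$. Suppose that there are $n_s$ clusters of size $s$, and let $\theta_s$ be the fractional part of $\gamma s$. The $\lceil\theta_sn_s\rceil$ clusters of this size with the largest values of $f$ receive $t_a=\lceil\gamma s\rceil$. The others receive $t_a=\lfloor\gamma s\rfloor$. The former carry at least a fraction $\theta_s$ of the installation costs of the clusters of size $s$, so
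$$\sum_a\frac{t_a}{|S_a|}f(S_a)\ge\gamma\sum_af(S_a).\tag{13}$$
Moreover,
$$\sum_a\varphi(t_a)\le\sum_{s=1}^b\big(n_s\varphi(\gamma s)+1\big)\le\frac mb\varphi(b\gamma)+b.\tag{14}$$
The first inequality holds because $\varphi$ is linear between integers with slope at most 1. The second uses $\sum_s sn_s=m$ and the convexity bound $\varphi(\gamma s)\le(s/b)\varphi(b\gamma)$.

A random $t_a$-subset of $S_a$ requests each application of $K(S_a)$ with probability at least $t_a/|S_a|$. Hence some $t_a$-subset $T_a$ has $f(T_a)\ge(t_a/|S_a|)f(S_a)$. For every $a$ with $t_a\ge1$, choose a member of $\mathcal G_{t_a}$ in which $T_a$ is isolated. By (14), the chosen samples form a plan.

Renumber the clusters so that each such $S_a$ has the number of its sample. By (9) and (13), the price term in (12) is at least
$$(1-b\eta)\gamma\sum_af(S_a)=\beta\sum_af(S_a).$$
The opening costs are counted in full. The left side of (12) is therefore at least $\beta$ times the cost of the allocation, so the renumbered allocation is in $R$.

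**4. The tree.** Test the inequalities (12) one after another. The branch on which the tested inequality holds is a leaf, and by (10) its bound is at least $\beta\cdot\mathrm{OPT}$. The final leaf, at which all tests have failed, contains no member of $R$. The tree has one more leaf than there are plans. □

### 4.3. Variable Reduction

The basic construction uses the value $\mathrm{OPT}$, so it only establishes existence. When $\Delta$ is sufficiently far below $m^{1/b}$, there is an explicit rule that needs no branching. We compare it with the set partitioning (Dantzig–Wolfe) bound on the installation costs,
$$Z_{SP}=\min\Big\{\sum_Sf(S)y_S:\ \sum_{S\ni i}y_S=1\ (i\in I),\ y\ge0\Big\},$$
where $S$ ranges over the nonempty feasible sets.

**Lemma 3.** *Let $G_1,\dots,G_n\subseteq I$ be arbitrary. Suppose that a solution of the LP relaxation of (1)–(4) has $x_{ij}=0$ whenever $i\notin\Lambda(G_j)$. Then $\sum_{k,j}c_kz_{kj}\ge(1-b\eta)Z_{SP}$.*

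*Proof.* First we show that every $U\subseteq\Lambda(G_j)$ has a partition into feasible pieces $P$ with
$$f(U)\ge(1-b\eta)\sum_Pf(P).\tag{15}$$
If $U\ne\emptyset$, choose a feasible isolated set $S$ that meets $U$, and let $P=S\cap U$. Then $P$ is feasible and $U\setminus P\subseteq G_j\setminus S$. By (8),
$$f(U)\ge f(U\setminus P)+(1-b\eta)f(P).$$
Induction on $|U|$ gives (15).

For $0<\theta\le1$, let $U_{j\theta}=\{i:x_{ij}\ge\theta\}\subseteq\Lambda(G_j)$. By (4),
$$\sum_{k,j}c_kz_{kj}\ge\sum_j\int_0^1f(U_{j\theta})\,d\theta.$$
Partition each of the finitely many distinct sets $U_{j\theta}$ as in (15). Let $y_P$ be the sum over $j$ of the measure of those $\theta$ for which $P$ is a piece of $U_{j\theta}$. Then $\sum_{P\ni i}y_P=\sum_jx_{ij}=1$, so $y$ is feasible for the set partitioning program. Integrating (15) proves the lemma. □

**Theorem 3.** *Consider a $(b,\Delta)$-instance with $m\ge2$ and $n=2m$. Put*
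$$\delta=\left(\frac{36(b+2)\ln m}{m}\right)^{1/b},$$
*and suppose that $8b^2\delta\Delta<1$. Draw independent samples $G_1,\dots,G_n$, and fix $x_{ij}=0$ whenever $i\notin\Lambda(G_j)$. With probability at least $1-1/m$, the remaining allocations form a rule. The LP relaxation of the reduced program has value at least $(1-8b^2\delta\Delta)Z_{SP}$.*

*Proof.* The bound follows from Lemma 3. It remains to show that, with the stated probability, all allocations can be renumbered to fit the lists.

Say that cluster $j$ *accepts* a feasible set if that set is isolated in $G_j$. The set then lies in $\Lambda(G_j)$. Let $s_0=\lceil2\delta^{-b}\rceil$, so that $s_0\le3\delta^{-b}\le m$.

Fix a family of $s\le s_0$ disjoint nonempty feasible sets. The lower bound in Lemma 2 is concave in $s$, vanishes at 0, and is at least $\frac78(1-e^{-2})>\frac34$ at $s_0$. So each cluster accepts some member of the family with probability at least $3s/(4s_0)$, independently of the other clusters. The number $X$ of such clusters has mean at least $3ms/(2s_0)$. The Chernoff bound $\Pr[X<\frac23\mathbb EX]\le\exp(-\mathbb EX/18)$ gives
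$$\Pr[X<ms/s_0]\le\exp\Big(-\frac{ms}{12s_0}\Big)\le\exp\Big(-\frac{ms\delta^b}{36}\Big)=m^{-(b+2)s}.$$
There are at most $m^{bs}$ families of size $s$, and $\sum_{s\ge1}m^{-2s}\le1/m$. Thus, with probability at least $1-1/m$, every family of size $s\le s_0$ has $X\ge ms/s_0\ge s$.

Suppose that this event occurs. A family of size $s$ with $s_0<s\le m$ contains a family of size $s_0$, and so has $X\ge m\ge s$. By Hall's theorem, the parts of every partition of $I$ into feasible sets can be matched to distinct clusters that accept them. This gives the required renumbering. □

For fixed $b$, the lists can be computed in polynomial time by inspecting all sets of at most $b$ organizations. Let $\Delta=m^{1/\rho}$ again. By (5), the design instance has $Z_{SP}=(1-o(1))\mathrm{OPT}$, and we obtain a threshold at $\rho=b$.

- If $\rho>b$, then $8b^2\delta\Delta=o(1)$. On the design instance, the reduced program has a vanishing relative gap at the root. By Theorem 2, the lexicographic rule on the same instance needs $m^{\Omega(m)}$ leaves to certify any fixed fraction above $1/b$.
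- If $\rho<b$, then the lower bound of Section 3.2 shows that no rule raises the root bound of the design instance above $(\lfloor\rho\rfloor/b+o(1))Z_{SP}$. Hence the exponent $1/b$ in Theorem 3 cannot be improved.

**Remark 1.** Fixing variables also works for $\rho\le b$ and any $n\ge m$, if several subproblems are allowed. Use the plans of Section 4.2 with $\gamma=1$, so that $T_a=S_a$. For each plan, replace (12) by the conditions $x_{ij}=0$ unless $j\le r$ and $i\in\Lambda(G_j)$. This gives at most $m^{(1/\rho-1/b+o(1))m}$ subproblems, which together contain a renumbering of every allocation. By Lemma 3, each has LP value at least $(1-o(1))Z_{SP}$. On the design instance this matches the exponent of Theorem 1 as $\beta\to1$, without using $\mathrm{OPT}$.

## 5. Conclusion

For a fixed number of organizations per cluster, and within the model of Section 3.1, we have determined the exponent of the search that remains after the best possible symmetry breaking. The threshold lies at $m^{1/b}$ requesters per application. Polynomially below it, deleting variables from the program with $2m$ clusters nearly recovers the set partitioning bound on the installation costs. Polynomially above it, every rule needs $m^{\Omega(m)}$ leaves in the worst case to reach a small gap. The lexicographic rule is far from optimal on both sides.

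These results are asymptotic, and we make no claim about running times on instances with 60 organizations. It would be interesting to know whether Theorem 3 holds with $n=m$, and whether an explicit rule can also capture the opening costs in the set partitioning bound. Another open question is the exact exponent when all branching is on single variables.
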